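# A Sharp Worst-Case Penalty Threshold for Local Convergence of ADMM under a Strong Second-Order Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the penalty parameter $\beta$ can be in the local convergence theory of Xie, Yang and Li for ADMM applied to $\min_{x\in\mathcal C}f(x)+g(Ax)$, where $f$ is smooth and $g$ and $\mathcal C$ are convex. Their strong second-order condition provides a level $\beta_0$ above which the reduced augmented Lagrangian is locally strongly convex, and a level $\beta_1\le\beta_0$ above which the $x$-subproblem is. Their analysis needs $\beta>2\beta_0$. We show that the exact worst-case threshold is $\beta_*=\max\{\beta_0,2\beta_1\}$, for every choice of the Hessian, the matrix $A$ and the subspaces in the condition. When $\beta_*>0$, we construct a polyhedral problem with these data on which ADMM with $\beta=\beta_*$ has nonconvergent sequences arbitrarily close to the solution. For every $\beta>\beta_*$, we prove convergence when the initial point and the chosen subproblem solutions are near the solution. Here $g$ need not be polyhedral, and the rate is R-linear if $g$ and $\mathcal C$ are. Finally, we give examples in which no descent function of the current iterate that is independent of $\mathcal C$ works for $\beta_*<\beta<2\beta_0$. For each fixed number of consecutive iterates, there are examples in which no such function of those iterates reaches $\beta_*$.

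## 1 Introduction

Many models in signal processing and machine learning combine a smooth nonconvex loss, a convex regularizer and a convex constraint. They have the form
$$\min_{x\in\mathcal C}\ f(x)+g(Ax),\tag{1}$$
where $A\in\mathbb R^{m\times n}$, the set $\mathcal C\subseteq\mathbb R^n$ is closed and convex, $f$ is continuously differentiable, and $g$ is proper, closed and convex. A typical instance is a quadratic program whose Hessian is indefinite but positive definite on the null space of the equality constraints. There $A=I$, the function $g$ is the indicator of the equality constraints, and $\mathcal C$ contains the remaining ones.

With penalty $\beta>0$, the alternating direction method of multipliers (ADMM) for (1) is
$$x^{k+1}\in\arg\min_{x\in\mathcal C}\ f(x)+\langle\lambda^k,Ax\rangle+\tfrac\beta2\|Ax-y^k\|^2,\tag{2a}$$
$$y^{k+1}=\arg\min_y\ g(y)-\langle\lambda^k,y\rangle+\tfrac\beta2\|Ax^{k+1}-y\|^2,\tag{2b}$$
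$$\lambda^{k+1}=\lambda^k+\beta(Ax^{k+1}-y^{k+1}).\tag{2c}$$

When one block is smooth and the coupling satisfies a range condition, convergence for large penalties is well understood [2, 3], and tight parameter ranges are known [4]. In (1) both blocks may be nonsmooth. For this situation, Lin, Yang, Chen and Ma [5] recently obtained global results for sufficiently large penalties under a subtransversality condition. Harwood [6] gave a local result for smooth equality constraints, again for sufficiently large penalties.

Xie, Yang and Li [1] developed a local theory for (2) with polyhedral $g$, based on Rockafellar's strong variational sufficiency [7]. They assume that $H=\nabla^2f(\bar x)$ is positive definite on $V\cap A^{-1}S$. Here $V$ is the subspace parallel to $\mathcal C$, and $S$ is the span of the critical cone of $g$. Let $P$ be the orthogonal projector onto $S^\perp$, and set
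$$\begin{aligned}\beta_0&=\inf\{b\ge0\mid H+bA^\top PA\succ0\text{ on }V\},\\ \beta_1&=\inf\{b\ge0\mid H+bA^\top A\succ0\text{ on }V\},\qquad \beta_*=\max\{\beta_0,2\beta_1\}.\end{aligned}\tag{3}$$
The reduced augmented Lagrangian is locally strongly convex as soon as $\beta>\beta_0$, but the descent inequality of [1] yields convergence only for $\beta>2\beta_0$.

The same factor two occurs throughout the literature. It is necessary for the method of multipliers [8]. Barber and Sidky [9, Appendix A.1] verify their hypothesis for ADMM through strong convexity of the augmented Lagrangian at half the penalty. For elicitably monotone operators, the condition of Evens, Latafat and Patrinos [10] with a full multiplier step requires twice the elicitation level. Progressive decoupling [11] avoids the factor, but it does so by shortening the multiplier step. We are not aware of an earlier result that removes it for the unmodified scheme (2) in the setting of [1].

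Our contributions are as follows. First, we prove that $\beta_*$ is a lower bound for every choice of $(H,A,V,S)$ satisfying the second-order condition. If $\beta=\beta_*>0$, some polyhedral problem with exactly these data meets the assumptions of [1] and has nonconvergent ADMM sequences in every neighborhood of the solution. The same holds for all $0<\beta<\beta_*$ when $V\cap A^{-1}S\ne\{0\}$ (Theorem 9). Second, we prove that this bound is attained. For every $\beta>\beta_*$, ADMM converges under initialization and trajectory conditions of the kind used in [1], for any closed convex $g$ and without uniqueness of the multiplier (Theorem 6). The factor two therefore belongs to $\beta_1$ alone, and the requirement of [1] is halved whenever $\beta_0\ge2\beta_1$. Finally, we show that the method of [1] cannot give this result. There are examples in which no descent function of the current iterate that is independent of $\mathcal C$ exists for any $\beta\in(\beta_*,2\beta_0)$. For each $L$, there are examples in which functions of $L$ consecutive iterates also fail near $\beta_*$ (Theorem 10).

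The threshold is a worst case over the problems that share the data $(H,A,V,S)$. A particular problem may admit smaller penalties.

Our convergence proof uses the stability multipliers of O'Shea, Zames and Falb [12, 13], in the discrete form of Willems and Brockett [14], and the homotopy argument of Megretski and Rantzer [15]. Such control-theoretic tools were applied to optimization methods in [16, 17]. The main new ingredient is an explicit pair of these multipliers, of infinite length, that loses nothing on a whole interval of frequencies. The rotating sequences in Theorem 10 are in the spirit of the cycles of [18] and the duality bounds of [19].

Section 2 fixes notation and the standing assumption. Section 3 constructs the two multipliers, and Section 4 proves convergence above $\beta_*$. Section 5 contains the lower bounds and two illustrations.

## 2 Notation and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $t_+=\max\{t,0\}$. For a closed convex set $\Omega$, the symbols $\delta_\Omega$, $\Pi_\Omega$, $T_\Omega$ and $N_\Omega$ denote its indicator, projection, tangent cone and normal cone.

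For real vector sequences indexed by $\mathbb Z$, we use the $\ell^2$ inner product and the norm $\|\cdot\|_2$. The unit impulse at $k$ is $\mathbf 1_k$, and $\hat u(\omega)=\sum_ku_ke^{-ik\omega}$. For $\omega\in[-\pi,\pi]$ put
$$\zeta=e^{i\omega},\qquad c=\cos\omega,\qquad q=1-\bar\zeta.$$
The symbol $\int$ without limits denotes the mean over $[-\pi,\pi]$. A *filter* is a function $M=\sum_jM_j\zeta^j$ with real, absolutely summable coefficients. It acts on sequences by $(Mu)_k=\sum_jM_ju_{k+j}$. Thus $(qu)_k=u_k-u_{k-1}$ and $\langle Mu,x\rangle=\operatorname{Re}\int M\,\hat x^*\hat u$.

**Preliminaries.** Put $\bar y=A\bar x$. The Lagrange multipliers of (1) at $\bar x$ form the set
$$\Lambda^*=\{\lambda\in\partial g(\bar y)\mid 0\in\nabla f(\bar x)+A^\top\lambda+N_{\mathcal C}(\bar x)\}.$$
For $\bar\lambda\in\Lambda^*$, the critical cones are
$$\mathcal K_{\mathcal C}=T_{\mathcal C}(\bar x)\cap(\nabla f(\bar x)+A^\top\bar\lambda)^\perp,\qquad \mathcal K_g=N_{\partial g(\bar y)}(\bar\lambda).$$

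**Assumption 1.**

(i) $\bar\lambda\in\Lambda^*$, and $f$ is twice continuously differentiable near $\bar x$.

(ii) $V\supseteq\mathcal K_{\mathcal C}$ and $S\supseteq\mathcal K_g$ are subspaces, and $H=\nabla^2f(\bar x)$ is positive definite on $V\cap A^{-1}S$.

The *setting of [1]* is the special case in which $g$ is polyhedral, $\operatorname{dom}g$ meets $A(\operatorname{ri}\mathcal C)$, $V=\operatorname{span}(\mathcal C-\bar x)$ and $S=\operatorname{span}\mathcal K_g$.

Finsler's lemma states that a quadratic form which is positive definite on the kernel of a positive semidefinite form becomes positive definite after adding a large multiple of the latter. Hence $\beta_1\le\beta_0<\infty$. For $\beta>0$, the inequality $\beta>\beta_*$ is equivalent to
$$H+\beta A^\top PA\succ0\quad\text{and}\quad H+\tfrac\beta2A^\top A\succ0\quad\text{on }V.\tag{4}$$

Given (2c), the first-order conditions of (2a) and (2b) read
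$$0\in\nabla f(x^k)+A^\top\lambda^k+\beta A^\top(y^k-y^{k-1})+N_{\mathcal C}(x^k),\qquad\lambda^k\in\partial g(y^k).\tag{5}$$
An *$r$-local ADMM sequence* is one that satisfies (2c), with (5) and $x^k\in\mathbb B(\bar x,r)$ for all $k\ge1$. This includes every sequence generated by (2) whose $x$-iterates stay in that ball.

We need two facts about polyhedra.

(P1) If $\psi$ is polyhedral convex, then so is $\psi^*$ [20, Theorem 19.2]. Also $\partial\psi(p')\subseteq\partial\psi(p)$ for $p'$ near $p\in\operatorname{dom}\psi$, since every index active at $p'$ is active at $p$.

(P2) Let $\Omega_1,\Omega_2$ be polyhedral, let $B$ be affine, and suppose $\Omega=\Omega_1\cap B^{-1}\Omega_2\neq\emptyset$. Then there is a constant $K$ such that $\operatorname{dist}(p,\Omega)\le K\operatorname{dist}(Bp,\Omega_2)$ for all $p\in\Omega_1$ [21].

Call a filter *admissible* if $M_j\le0$ for $j\ne0$ and $\sum_jM_j\ge0$. These are the O'Shea–Zames–Falb multipliers, and the next lemma is their classical property.

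**Lemma 1.** *Let $\phi$ be convex with $0\in\partial\phi(0)$. Let $x,u$ be finitely supported sequences with $u_k\in\partial\phi(x_k)$ for all $k$. Then $\langle Mu,x\rangle\ge0$ for every admissible $M$.*

*Proof.* Put $R_j=\sum_k\langle u_k,x_{k-j}\rangle$. Monotonicity gives $R_0\ge0$. The subgradient inequality gives $R_0-R_j\ge\sum_k(\phi(x_k)-\phi(x_{k-j}))=0$. Hence $\langle Mu,x\rangle=\sum_jM_jR_j\ge R_0\sum_jM_j\ge0$. ∎

## 3 A Frequency-Domain Inequality for ADMM

We shall apply Lemma 1 to the two inclusions in (5), with filters $M$ and $N$. The following lemma identifies the filters for which the result is controlled by the two forms in (4).

**Lemma 2.** *Fix $\omega\ne0$, $\alpha>0$ and $0\le\gamma\le\alpha(1-2c)_+$. Put*
$$M=\alpha(1+\zeta)+\gamma,\qquad N=(2-\bar\zeta)\bar M,\qquad\mu=\alpha(1+c),\tag{6}$$
*and for $a,y\in\mathbb C^m$ define*
$$Q(a,y)=(\mu+\tfrac\gamma2)\|a\|^2+(\mu+\tfrac{3\gamma}2)\|y\|^2-\operatorname{Re}\big[M(1+\bar\zeta)\,a^*y\big].$$

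*(i) If $a=y+qv$, then $\operatorname{Re}[M\,a^*(v+qy)-N\,y^*v]=Q(a,y)$.*

*(ii) If $Py=0$, then $Q(a,y)\ge\mu\|Pa\|^2+\frac\gamma2\|a\|^2$.*

*Proof.* (i) Let $w=1/q=\frac12-\frac i2\cot\frac\omega2$, so that $v=w(a-y)$. Since $Nw=\bar M(1+w)$ and $\bar w=1-w$, we have $\overline{Nw}=M(2-w)$. The left side therefore equals
$$\operatorname{Re}(Mw)\|a\|^2+\operatorname{Re}(M(2-w))\|y\|^2-\operatorname{Re}[M(2-q)\,a^*y].$$
Now use $\operatorname{Re}M=\mu+\gamma$, $\operatorname{Re}(Mw)=\mu+\gamma/2$ and $2-q=1+\bar\zeta$.

(ii) Put $a'=a-Pa$. The difference of the two sides is
$$\mu\|a'\|^2+(\mu+\tfrac{3\gamma}2)\|y\|^2-\operatorname{Re}[M(1+\bar\zeta)\,a'^*y].$$
It is nonnegative, because $|M|^2=2\alpha\mu+2\gamma\mu+\gamma^2$ and hence
$$4\mu(\mu+\tfrac{3\gamma}2)-|M(1+\bar\zeta)|^2=2(1+c)\,\gamma\,\big(\alpha(1-2c)-\gamma\big)\ge0.\qquad∎$$

The hypothesis forces $\gamma=0$ for $|\omega|\le\pi/3$, so the phase of $M$ must equal $\omega/2$ throughout this interval. We now show that this is compatible with admissibility.

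**Proposition 3.** *On $[-\pi,\pi]$ define*
$$\gamma=(1-2c)_+,\qquad b=(2c-1)_+,\qquad h=\frac{\cosh(3\pi-3|\omega|)}{\sqrt3\,\sinh3\pi},\qquad\alpha=\frac{11}{10}-\frac b2-h.$$
*Then $\alpha$ and $\gamma$ satisfy the hypothesis of Lemma 2, and $\min_\omega(\mu+\gamma)>0$. Moreover, the functions $M$ and $N$ in (6) are admissible filters.*

*Proof.* Since $b\le1$ and $h<0.58$, we have $\alpha>0$. For $|\omega|\ge\pi/3$ we have $b=0$ and $h<0.1$, so $\alpha>1$. Thus $\gamma\le\alpha(1-2c)_+$. The function $\mu$ vanishes only at $\pm\pi$, where $\gamma=3$.

Let $\kappa=\sqrt3/(2\pi)$. The indicator function of $[-\pi/3,\pi/3]$, with values $0$ and $1$, has Fourier coefficients $\kappa t_j$, where
$$t_j=\frac{2\sin(j\pi/3)}{\sqrt3\,j}\quad(j\neq0),\qquad t_0=\frac{2\pi}{3\sqrt3}\in(1.209,1.210).$$
The coefficients of $b$ and $h$ are
$$b_j=\kappa(t_{j-1}-t_j+t_{j+1}),\qquad h_j=\frac{2\kappa}{j^2+9},$$
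and both are $O(j^{-2})$. From $\gamma=1-\zeta-\bar\zeta+b$ we obtain
$$M=\tfrac{21}{10}+\tfrac1{10}\zeta-\bar\zeta-p,\qquad p=(1+\zeta)h-\tfrac12(1-\zeta)b.\tag{7}$$

We claim that $(2-\zeta)p$ has nonnegative coefficients. Its $j$th coefficient is
$$(2h_j+h_{j-1}-h_{j-2})-\kappa D_j,\qquad D_j=\tfrac12(2t_{j+1}-5t_j+6t_{j-1}-4t_{j-2}+t_{j-3}).$$
The inequality $2j^2-14j+25>0$ gives $h_{j-1}\le\frac75h_j$ for all $j$. Hence $h_{j-2}-h_{j-1}\le\frac{14}{25}h_j$, and the term in parentheses is at least $\frac{36}{25}h_j$. It suffices to prove
$$(j^2+9)D_j\le2.88\qquad(j\in\mathbb Z).\tag{8}$$
For $|j|\le5$, this follows from the table.

| $j$ | $-5$ | $-4$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $D_j$ | $\frac3{112}$ | $\frac{27}{280}$ | $\frac3{20}$ | $\frac3{20}$ | $t_0-\frac98$ | $3-\frac{5t_0}2$ | $3t_0-\frac{15}4$ | $\frac94-2t_0$ | $\frac{t_0}2-\frac34$ | $-\frac3{40}$ | $0$ |

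For $|j|\ge6$, adding the fractions gives
$$j^2|D_j|=\frac{6j^2}{(j^2-1)|j-2|},\qquad\frac{3j}{2(j-3)}\cdot\frac{j^2-j-10}{j^2-j-2},\qquad\frac{3j(j-5)}{2(j-1)(j-3)}$$
when $j\equiv0,1,2\pmod3$, respectively. The first and third expressions are below $2$. The second equals $2.1$ at $j=7$, and is at most $15/7$ for $j\ge10$ and for $j\le-8$. Thus $(j^2+9)|D_j|\le\frac54\cdot\frac{15}7<2.88$. This proves (8) and the claim.

Since $(2-\zeta)^{-1}=\sum_{l\ge0}2^{-l-1}\zeta^l$, the coefficients of $p$ are nonnegative too. As $b\ge0$ implies $b_0\ge b_1$, we also have
$$p_1=h_0+h_1+\tfrac12(b_0-b_1)\ge\tfrac{19}{45}\kappa>\tfrac1{10}.$$
By (7), $M_j\le0$ for $j\ne0$. The same holds for
$$\bar N=(2-\zeta)M=\tfrac{26}5-\tfrac{19}{10}\zeta-\tfrac1{10}\zeta^2-2\bar\zeta-(2-\zeta)p,$$
and hence for $N$. The coefficients of either filter sum to its value at $\omega=0$, which is $2\alpha(0)>0$. ∎

## 4 Local Convergence Analysis

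Throughout this section Assumption 1 holds, $\beta>\beta_*$, and $M,N$ are the filters of Proposition 3. We first prove an $\ell^2$ bound for a normalized recursion with an external input. We then treat the Taylor remainder of $\nabla f$ as that input.

Put $G_t=H/\beta+tI$ for $0\le t\le\bar t:=1+\|H\|/\beta$. By (4), there is $\sigma>0$ such that, for all these $t$ and all $x\in V$,
$$x^\top G_tx+\|PAx\|^2\ge\sigma\|x\|^2,\qquad x^\top G_tx+\tfrac12\|Ax\|^2\ge\sigma\|x\|^2.\tag{9}$$

For $\eta\in(0,1]$, an *$\eta$-pair* consists of closed convex functions $\phi:\mathbb R^n\to[0,\infty]$ and $\chi:\mathbb R^m\to[0,\infty]$ such that $\phi(0)=\chi(0)=0$, $\operatorname{dom}\phi$ is bounded, and for all $x,y$,
$$\operatorname{dist}^2(x,V)\le\eta^2(\|x\|^2+\phi(x)),\qquad\operatorname{dist}^2(y,S)\le\eta^2(\|y\|^2+\chi(y)).\tag{10}$$
A *$t$-trajectory* of the pair, with input $(\varepsilon_k)$, is a finite or infinite sequence that starts from an arbitrary $(y_0,v_0)$ and satisfies, for $k\ge1$,
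$$\begin{gathered}u_k:=\varepsilon_k-G_tx_k-A^\top(v_k+y_k-y_{k-1})\in\partial\phi(x_k),\\ v_k\in\partial\chi(y_k),\qquad v_k=v_{k-1}+Ax_k-y_k.\end{gathered}\tag{11}$$
We write
$$z_k=(y_k,v_k),\qquad W=\|z_0\|+\|\varepsilon\|_2,\qquad E=W+\|x\|_2,$$
where the $\ell^2$ norms run over the indices $k\ge1$ of the trajectory. The letter $K$ denotes constants that depend only on $(H,A,V,S,\beta)$.

Substituting $Ax_k=y_k+v_k-v_{k-1}$ into $\langle u_k,x_k\rangle$ gives the identity
$$\|z_k\|^2-\|z_{k-1}\|^2+\|Ax_k-y_{k-1}\|^2+2\langle u_k,x_k\rangle+2\langle v_k,y_k\rangle=2\langle\varepsilon_k-G_tx_k,x_k\rangle.\tag{12}$$
Here $\langle u_k,x_k\rangle\ge\phi(x_k)\ge0$ and $\langle v_k,y_k\rangle\ge\chi(y_k)\ge0$. Summing (12) therefore yields
$$\sup_k\|z_k\|^2+\|y\|_2^2+\sum_{k\ge1}\big(\phi(x_k)+\chi(y_k)\big)\le KE^2.\tag{13}$$

**Lemma 4.** *Every infinite $t$-trajectory of an $\eta$-pair with $E<\infty$ satisfies $\|x\|_2^2\le K(W+\eta E)E$.*

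*Proof.* By (13), $y\in\ell^2$, the sequence $v$ is bounded, and $v_k-v_{k-1}\to0$. Since $v$ need not lie in $\ell^2$, we truncate. Let a superscript $L$ denote restriction to $1\le k\le L$, extended by zero to $\mathbb Z$. Put
$$a^L=y^L+qv^L,\qquad s^L=v^L+qy^L.$$
Then (11) gives $a^L=Ax^L+d^L$ and $u^L=\tilde\varepsilon^L-G_tx^L-A^\top s^L$, where
$$d^L=v_0\mathbf 1_1-v_L\mathbf 1_{L+1},\qquad\tilde\varepsilon^L=\varepsilon^L+A^\top y_0\mathbf 1_1-A^\top y_L\mathbf 1_{L+1}.$$

Let $\mathcal Q(a,y)=\int Q(\hat a,\hat y)$, a bounded quadratic form on $\ell^2\times\ell^2$. Lemma 1 gives $\langle Mu^L,x^L\rangle+\langle Nv^L,y^L\rangle\ge0$. By Lemma 2(i), this inequality is
$$\langle MG_tx^L,x^L\rangle+\mathcal Q(a^L,y^L)\le\langle M\tilde\varepsilon^L,x^L\rangle+\langle(Ms^L)_1,v_0\rangle-\langle(Ms^L)_{L+1},v_L\rangle.\tag{14}$$

Let $L\to\infty$, and regard $x,y,\varepsilon$ as zero for $k\le0$. Then $x^L\to x$, $y^L\to y$ and $\tilde\varepsilon^L\to\varepsilon+A^\top y_0\mathbf 1_1$ in $\ell^2$. So the first two terms on the right of (14) are at most $KWE+o(1)$. Since $v_L\mathbf 1_{L+1}\to0$ weakly,
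$$\mathcal Q(a^L,y^L)=\mathcal Q(Ax+v_0\mathbf 1_1,y)+\|v_L\|^2\!\int(\mu+\tfrac\gamma2)+o(1).$$
For each fixed $j<0$ we have $s^L_{L+1+j}-v_L\to0$, and for each fixed $j\ge0$ we have $s^L_{L+1+j}\to0$. Dominated convergence gives
$$(Ms^L)_{L+1}=\Big(\sum_{j<0}M_j\Big)v_L+o(1).$$
The functions $\alpha,\gamma$ are even, and $M_j=\alpha_j+\alpha_{j-1}+\gamma_j$. After moving the last term of (14) to the left, the total coefficient of $\|v_L\|^2$ is therefore
$$\alpha_0+\alpha_1+\tfrac12\gamma_0+\sum_{j<0}(\alpha_j+\alpha_{j-1}+\gamma_j)=\alpha(0)+\tfrac12\gamma(0)>0.$$
We may thus drop these terms. Removing $v_0\mathbf 1_1$ from $\mathcal Q$ costs at most $KWE$, and we obtain
$$\mathcal B(x,y):=\langle MG_tx,x\rangle+\mathcal Q(Ax,y)\le KWE.$$

Let $x'_k=\Pi_Vx_k$ and $y'_k=\Pi_Sy_k$. The matrix $G_t$ is symmetric and $\operatorname{Re}M=\mu+\gamma$. Hence Lemma 2(ii) and (9) give
$$\begin{aligned}\mathcal B(x',y')&\ge\int\Big[\mu\big(\hat x'^*G_t\hat x'+\|PA\hat x'\|^2\big)+\gamma\big(\hat x'^*G_t\hat x'+\tfrac12\|A\hat x'\|^2\big)\Big]\\&\ge\sigma\min(\mu+\gamma)\,\|x'\|_2^2.\end{aligned}$$
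By (10) and (13), $\|x-x'\|_2+\|y-y'\|_2\le K\eta E$. Replacing $(x',y')$ by $(x,y)$ thus changes each end of this inequality by at most $K\eta E^2$. The lemma follows. ∎

Lemma 4 assumes that $x\in\ell^2$. A homotopy in $t$ removes this assumption.

**Proposition 5.** *There are $\eta\in(0,1]$ and $\Gamma\ge1$, depending only on $(H,A,V,S,\beta)$, such that every $0$-trajectory of every $\eta$-pair satisfies*
$$\sup_k\|z_k\|+\|x\|_2+\|y\|_2\le\Gamma\,(\|z_0\|+\|\varepsilon\|_2).$$

*Proof.* Let $K\ge1$ be the constant of Lemma 4, and take $\eta=1/(4K)$. In the situation of that lemma,
$$E^2\le2W^2+2\|x\|_2^2\le2(1+K)WE+\tfrac12E^2.$$
Hence $\|x\|_2\le\Gamma_1W$ with $\Gamma_1=4(1+K)$.

Fix an $\eta$-pair. Call $t\in[0,\bar t]$ *stable* if there is a finite constant $\Gamma'$ such that $\|x\|_2\le\Gamma'W$ for all finite $t$-trajectories.

If $t$ is stable, then one can take $\Gamma'=\Gamma_1$. To see this, continue a finite trajectory forever with zero input, by choosing
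$$x_k\in\arg\min_x\ \phi(x)+\tfrac12x^\top G_tx+\tfrac12\|Ax-y_{k-1}+v_{k-1}\|^2,\qquad y_k=\operatorname{prox}_\chi(Ax_k+v_{k-1}).$$
The minimum is attained because $\phi$ is closed and has bounded domain, and (11) holds. The continuation has the same $W$, and stability gives $E<\infty$. So the bound with $\Gamma_1$ applies.

The value $\bar t$ is stable, because $G_{\bar t}\succeq I$ and (12) give $2\|x\|_2^2\le\|z_0\|^2+2\|\varepsilon\|_2\|x\|_2$. Now let $t$ be stable, and let $t'\in[0,\bar t]$ satisfy $|t-t'|\le1/(2\Gamma_1)$. A finite $t'$-trajectory with input $\varepsilon$ is a $t$-trajectory with input $\varepsilon+(t-t')x$. Therefore $\|x\|_2\le\Gamma_1W+\frac12\|x\|_2$, and $t'$ is stable.

After finitely many such steps, $0$ is stable. Together with (13), this proves the bound for finite trajectories. Infinite trajectories follow by passing to the limit. ∎

**Theorem 6.** *Let Assumption 1 hold and let $\beta>\max\{\beta_0,2\beta_1\}$. There are $r,\rho>0$ such that the following holds whenever*
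$$\Delta:=\big(\|y^0-\bar y\|^2+\beta^{-2}\|\lambda^0-\bar\lambda\|^2\big)^{1/2}\le\rho.$$

*(i) Every $r$-local ADMM sequence from $(y^0,\lambda^0)$ stays within $O(\Delta)$ of $(\bar x,\bar y,\bar\lambda)$. It converges to $(\bar x,\bar y,\lambda^\infty)$ for some $\lambda^\infty\in\Lambda^*$.*

*(ii) Such a sequence exists. It is obtained by minimizing over $\mathcal C\cap\mathbb B(\bar x,r)$ in (2a), and each resulting $x^k$ is a local minimizer of the original subproblem.*

*Proof.* Take $\eta,\Gamma$ from Proposition 5. Since $\bar\lambda\in\Lambda^*$, the functions
$$\phi_0(x)=\delta_{\mathcal C}(\bar x+x)+\tfrac1\beta\langle\nabla f(\bar x)+A^\top\bar\lambda,x\rangle,\qquad\chi_0(y)=\tfrac1\beta\big(g(\bar y+y)-g(\bar y)-\langle\bar\lambda,y\rangle\big)$$
are nonnegative and vanish at $0$.

They satisfy (10) near $0$. Suppose the second inequality failed along a sequence $y_i\to0$. Then $\chi_0(y_i)\le\|y_i\|^2/\eta^2$, and a cluster point $w$ of $y_i/\|y_i\|$ has $\operatorname{dist}(w,S)\ge\eta$. For every $\lambda\in\partial g(\bar y)$,
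$$\langle\lambda-\bar\lambda,y_i\rangle\le\beta\chi_0(y_i)=o(\|y_i\|).$$
So $w\in\mathcal K_g\subseteq S$, a contradiction. For $\phi_0$, the corresponding cluster point lies in $T_{\mathcal C}(\bar x)$ and is orthogonal to $\nabla f(\bar x)+A^\top\bar\lambda$. It therefore lies in $V$, which gives the same contradiction.

Choose $r'>0$, and then $r>0$ with $\|A\|r\le r'/2$, so that
$$\phi=\phi_0+\delta_{\mathbb B(0,r)},\qquad\chi=\chi_0+\delta_{\mathbb B(0,r')}$$
form an $\eta$-pair and
$$\|\nabla f(\bar x+x)-\nabla f(\bar x)-Hx\|\le\frac{\beta}{2\Gamma}\|x\|\qquad(\|x\|\le r).$$
Choose $\rho$ with $2\Gamma\rho<\min\{r,r'/2\}$.

Consider any sequence that satisfies (2c) and (5) with $\mathcal C$ replaced by $\mathcal C\cap\mathbb B(\bar x,r)$. This covers both (i) and (ii). Put
$$x_k=x^k-\bar x,\qquad y_k=y^k-\bar y,\qquad v_k=\frac{\lambda^k-\bar\lambda}\beta,\qquad\varepsilon_k=\frac{Hx_k-\nabla f(x^k)+\nabla f(\bar x)}\beta.$$
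Then (11) holds with $t=0$ and with $\chi_0$ in place of $\chi$. Also $\|\varepsilon_k\|\le\|x_k\|/(2\Gamma)$.

We prove by induction that every initial segment is a $0$-trajectory of $(\phi,\chi)$ and satisfies
$$\sup_k\|z_k\|+\|x\|_2+\|y\|_2\le2\Gamma\Delta.\tag{15}$$
Suppose this holds up to step $k-1$. Since $y_k+v_k=Ax_k+v_{k-1}$ and $\langle v_k,y_k\rangle\ge0$, we have $\|y_k\|\le\|A\|r+2\Gamma\rho\le r'$. Hence $v_k\in\partial\chi(y_k)$. Proposition 5 and the bound on $\varepsilon$ now give (15) up to step $k$.

In particular $\|x_k\|<r$, so the ball constraint is inactive. This proves (ii).

By (15), $x^k\to\bar x$, $y^k\to\bar y$, and $(\lambda^k)$ has a cluster point $\lambda^\infty$. Passing to the limit in (5) gives $\lambda^\infty\in\Lambda^*$. Identity (12) remains valid with $\lambda^\infty$ in place of $\bar\lambda$. Its two inner products on the left remain nonnegative, by monotonicity of $N_{\mathcal C}$ and $\partial g$. Thus $z_k'=(y_k,(\lambda^k-\lambda^\infty)/\beta)$ satisfies
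$$\|z'_k\|^2\le\|z'_{k-1}\|^2+K\|x_k\|^2.$$
The last term is summable, and a subsequence of $(z'_k)$ tends to $0$. Hence $z'_k\to0$. ∎

**Proposition 7.** *If in addition $\mathcal C$ and $g$ are polyhedral, then, for $\rho$ small enough, the sequences in Theorem 6 converge R-linearly.*

*Proof.* By (15), $u_k$ and $v_k$ are $O(\rho)$ uniformly in $k$. Apply (P1) to $\phi_0^*$ and $\chi_0^*$ at $0$. For small $\rho$ and all $k\ge1$, this gives
$$x_k\in\arg\min\phi_0\subseteq\mathcal K_{\mathcal C}\subseteq V,\qquad y_k\in\arg\min\chi_0\subseteq\mathcal K_g\subseteq S.$$

Put $d_k^2=\|y_k\|^2+\beta^{-2}\operatorname{dist}^2(\lambda^k,\Lambda^*)$. Fix $k$, and redefine $\phi_0,\chi_0$ with $\Pi_{\Lambda^*}(\lambda^k)$ in place of $\bar\lambda$. Adding the indicators of $V\cap\mathbb B(0,r)$ and of $S$ produces an $\eta$-pair. The recentered tail that starts at $k$ is a $0$-trajectory of this pair. As in (15), we obtain
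$$\sum_{j>k}(\|x_j\|^2+\|y_j\|^2)\le4\Gamma^2d_k^2,\qquad\|\lambda^k-\lambda^\infty\|\le\beta(1+2\Gamma)d_k.\tag{16}$$

For large $j$, (P1) gives $\partial g(y^j)\subseteq\partial g(\bar y)$ and $N_{\mathcal C}(x^j)\subseteq N_{\mathcal C}(\bar x)$. Then (5) and (P2) show that
$$d_j=O(\|x_j\|+\|y_j\|+\|y_{j-1}\|).$$
By (16), there is a constant $K'$ such that $\Sigma_k=\sum_{j\ge k}d_j^2$ satisfies $\Sigma_{k+1}\le K'd_k^2=K'(\Sigma_k-\Sigma_{k+1})$ for large $k$. So $\Sigma_k$ decays geometrically, and (16) completes the proof. ∎

**Corollary 8.** *Let Assumption 1 hold.*

*(i) Suppose that $f$ is quadratic, $\mathcal C\subseteq\bar x+V$, $\operatorname{dom}g\subseteq\bar y+S$ and $\beta>\beta_*$. Then (2) converges from every initial point to a point of $\{\bar x\}\times\{\bar y\}\times\Lambda^*$.*

*(ii) Add the term $\frac12(x-x^k)^\top T(x-x^k)$ to (2a), where $T\succeq0$ and $H+T\succeq0$. Then the conclusions of Theorem 6 hold for every $\beta>\beta_0$, with $\|x^0-\bar x\|$ added to $\Delta$.*

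*Proof.* (i) By (4), the subproblems (2a) are strongly convex on $\mathcal C$. For large $R$, a given finite segment is a $0$-trajectory with zero input of the $\eta$-pair $(\phi_0+\delta_{\mathbb B(0,R)},\chi_0)$. Since $\Gamma$ does not depend on $R$, (15) holds. The last paragraph of the proof of Theorem 6 then applies.

(ii) We use a standard lifting (compare [5, Lemma 4.1]). Append the rows of $B=(T/\beta)^{1/2}$ to $A$, and let $g$ be independent of the new variables. Initialize these variables at $Bx^0$ and their multipliers at $0$. Scheme (2) for the lifted problem is then the proximal scheme, and Assumption 1 holds with $S\times\mathbb R^n$ in place of $S$. The first condition in (4) is unchanged. The second holds because
$$2H+\beta A^\top A+T\succeq H+\beta A^\top PA.\qquad∎$$

## 5 Examples

We first show that $\beta_*$ cannot be lowered for any data. We then show that descent inequalities of the kind used in [1] cannot reach it, and close with two illustrations.

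### 5.1 Nonconvergence at and below the threshold

**Theorem 9.** *Let $H$ be symmetric, let $A$ be any matrix, and let $V,S$ be subspaces such that $H$ is positive definite on $V\cap A^{-1}S$. Suppose that $\beta=\beta_*>0$, or that $0<\beta<\beta_*$ and $V\cap A^{-1}S\ne\{0\}$. Then there are a quadratic $f$ with Hessian $H$, a polytope $\mathcal C$ and a finite polyhedral convex $g$ with the following properties.*

*(i) The pair $(\bar x,\bar\lambda)=(0,0)$ satisfies Assumption 1 in the setting of [1], with exactly these $V$ and $S$.*

*(ii) Every neighborhood of the origin contains an entire sequence generated by (2) for which $(x^k)$ does not converge. This sequence has $\lambda^0\in\partial g(y^0)$, and all its subproblems have unique minimizers.*

*Proof.* Define
$$B=H+\tfrac\beta2A^\top A\ \text{ if }\beta\le2\beta_1\ \text{(Case 1)},\qquad B=H+\beta A^\top PA\ \text{ if }2\beta_1<\beta\le\beta_0\ \text{(Case 2)}.$$
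By (3), $B$ is not positive definite on $V$. If $\beta=\beta_*$, it is positive semidefinite on $V$. Otherwise it is positive at some vector of $V\cap A^{-1}S$. In both situations there is a nonzero $d\in V$ with $d^\top Bd=0$. Then $d^\top Hd\le0$, so $a=Ad\notin S$. Normalize $\|a\|=1$, and put
$$s=\|Pa\|^2>0,\qquad\theta=-d^\top Hd/\beta.$$
In Case 1, $\theta=\frac12$. In Case 2, $\theta=s$, and $\beta>2\beta_1$ gives $s<\frac12$.

Let $(e_i)$ be an orthonormal basis of $V\cap d^\perp$, and set
$$\mathcal C=\Big\{td+\sum_i\xi_ie_i\ \Big|\ |t|\le1,\ 0\le\xi_i\le1\Big\},\qquad f(x)=\tfrac12x^\top Hx+R\sum_i\langle e_i,x\rangle,$$
with $R>0$. Choose orthonormal coordinates in $\mathbb R^m$ whose first $p$ axes span $S$. Let
$$g(y)=\sum_{i\le p}(y_i)_++\sum_{i>p}|y_i|\ \text{ in Case 1},\qquad g(y)=\sum_{i>p}|y_i|\ \text{ in Case 2}.$$
Then $0\in\Lambda^*$, the set $\mathcal C$ spans $V$, and $\mathcal K_g$ spans $S$. This proves (i).

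Take $R$ so large that, whenever $\|y^k\|,\|\lambda^k\|\le1$, the objective of (2a) is strictly increasing in each $\xi_i$ on $\mathcal C$. For small $(y^k,\lambda^k)$, its unique minimizer is then $x^{k+1}=t_{k+1}d$, where
$$(1-\theta)\,t_{k+1}=\langle a,\,y^k-\lambda^k/\beta\rangle.\tag{17}$$

*Case 1.* Since $a\notin S$, there is $\nu\perp a$ with $\nu_i=1$ for $i\le p$. For small $\epsilon>0$ put
$$t_k=2(-1)^k\epsilon^2,\qquad y^k=0,\qquad\lambda^k=\epsilon\nu+(-1)^k\epsilon^2\beta a.$$
Then $\lambda^k\in[0,1]^p\times[-1,1]^{m-p}=\partial g(0)$, and both (2c) and (17) hold.

*Case 2.* Choose $\omega\in(0,\pi/3)$ with $|q|^2=2-2\cos\omega=s/(1-s)$. For small $\epsilon>0$ put
$$t_k=\epsilon\operatorname{Re}\zeta^k,\qquad\tau_k=\epsilon\operatorname{Re}(\zeta^k/q),\qquad y^k=t_k\Pi_Sa,\qquad\lambda^k=\beta\tau_kPa.$$
Then $\lambda^k\in\partial g(y^k)$, and $\tau_{k+1}=\tau_k+t_{k+1}$ gives (2c). Equation (17) reads $(1-s)(t_{k+1}-t_k)=-s\tau_k$. It holds because $\zeta-1=-\bar q$ and $(1-s)\bar q=s/q$.

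In both cases, (2c) and $\lambda^{k+1}\in\partial g(y^{k+1})$ imply (2b). The whole sequence is $O(\epsilon)$, and $(t_k)$ does not converge. ∎

No initialization or trajectory condition of the kind in [1] can exclude these sequences, since they lie in arbitrarily small neighborhoods. The two terms of $\beta_*$ correspond to two different obstructions: $2\beta_1$ to a two-cycle, and $\beta_0$ to a rotation. The rotation frequencies lie in $(0,\pi/3)$, which is the interval on which Lemma 2 prescribes the phase of $M$.

### 5.2 A lower bound for descent inequalities

In this subsection $A=I$, $V=\mathbb R^n$, $g=\delta_S$ and $f(x)=\frac12x^\top Hx$, with $H$ positive definite on $S$. Let $\mathfrak C$ be the family of polyhedral convex cones whose interior meets $S$. For every $\mathcal C\in\mathfrak C$, the pair $(0,0)$ satisfies Assumption 1 in the setting of [1]. Write $w^k=(y^k,\lambda^k)$.

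**Definition 1.** An *$L$-point descent function* at $\beta$ is a function $\Phi:(\mathbb R^{2n})^L\to\mathbb R$ with the following property. For each $\mathcal C\in\mathfrak C$ there is a neighborhood of the origin such that
$$\Phi(w^1,\dots,w^L)<\Phi(w^0,\dots,w^{L-1})$$
for any $L$ steps of (2) within that neighborhood that have $\lambda^0\in\partial g(y^0)$ and $x^1,\dots,x^L\ne0$.

The function $\Phi$ may depend on $H$, $S$ and $\beta$, but not on $\mathcal C$. It need not be quadratic or even continuous. For $\beta>2\beta_0$, the proof of [1, Proposition 9] shows that $\beta\|y\|^2+\|\lambda\|^2/\beta$ is a one-point descent function.

**Theorem 10.**

*(i) There are $H,S$ in dimension $5$, with $\beta_*=\beta_0=1$, for which no one-point descent function exists at any $\beta\in(1,2)$.*

*(ii) For each $L\ge1$ there are $H,S$ in dimension $4L+5$, with $\beta_*=\beta_0=1$, for which no $L$-point descent function exists at any $\beta\in(1,1+10^{-3L}]$.*

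*In both cases ADMM with these penalties converges from every initial point, for every $\mathcal C\in\mathfrak C$.*

*Proof.* The last statement is Corollary 8(i). For the rest, we construct a periodic sequence in which any $L$ consecutive steps are ADMM steps for some cone in $\mathfrak C$.

*The data.* The space is an orthogonal sum of one copy of $\mathbb R$ and several blocks $\mathbb C^2\cong\mathbb R^4$. The copy of $\mathbb R$ lies in $S$, and $H=1$ on it. On block $l$, let
$$S=\mathbb C\times\{0\},\qquad H=\begin{pmatrix}1&-p_l\\-p_l&p_l^2-1\end{pmatrix},\qquad p_l\in\{2,3\}.$$
On this block $\det(H+bP)=b-1$ and $\det(H+\frac12I)=p_l^2/2-3/4>0$. Thus $\beta_0=1$ and $2\beta_1<1$.

*The sequence.* Given $\omega_l\in(0,\pi)\cap\pi\mathbb Q$ and $\rho_l\ge0$, let $\zeta_l,q_l$ be the values of $\zeta,q$ at $\omega_l$. On block $l$ set
$$x^k=\rho_l\zeta_l^k(p_l,1),\qquad y^k=\rho_l\zeta_l^k(p_l,0),\qquad\lambda^k=\beta\rho_l\zeta_l^k(0,1/q_l).$$
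On the copy of $\mathbb R$ set $x^k=y^k=\xi$ and $\lambda^k=0$. This sequence is periodic and satisfies (2b) and (2c).

For $\beta>1$ the subproblem (2a) is strongly convex. Hence $x^k$ is its solution if and only if
$$u_k:=-\beta^{-1}(Hx^k+\lambda^k)-(y^k-y^{k-1})\in N_{\mathcal C}(x^k).$$
On block $l$ we have $u_k=\rho_l\zeta_l^k(-p_lq_l,\ \beta^{-1}-q_l^{-1})$, and on $\mathbb R$ we have $u_k=-\xi/\beta$. Using $1-1/q=q/|q|^2$, we find $\langle u_{k+j},x^k\rangle=R_j-\xi^2/\beta$, where
$$R_j=F_j-F_{j-1}-(1-\beta^{-1})\sum_l\rho_l^2\cos j\omega_l,\qquad F_j=\sum_l\rho_l^2\big(|q_l|^{-2}-p_l^2\big)\cos j\omega_l.\tag{18}$$

Suppose that
$$R_0>0\qquad\text{and}\qquad R_j\le R_0\quad\text{for }|j|<L.\tag{19}$$
Take $\xi=\sqrt{\beta R_0}$, and define
$$\mathcal C_k=\{x\mid\langle u_j,x\rangle\le0\text{ for }k<j\le k+L\}.$$
The positive unit vector of the copy of $\mathbb R$ lies in $S\cap\operatorname{int}\mathcal C_k$, so $\mathcal C_k\in\mathfrak C$. For $k<i,j\le k+L$ we have $\langle u_j,x^i\rangle=R_{j-i}-R_0\le0$, with equality when $i=j$. Thus $x^j\in\mathcal C_k$ and $u_j\in N_{\mathcal C_k}(x^j)$. Steps $k+1,\dots,k+L$ are therefore ADMM steps for $\mathcal C_k$, and every $x^j$ is nonzero.

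Only finitely many cones occur, and they do not change when the sequence is multiplied by a positive number. We can therefore scale the sequence into all the neighborhoods of Definition 1. An $L$-point descent function would then decrease strictly around a period, which is impossible. It remains to arrange (19).

*Part (i).* Use one block, with $p=2$ and $\rho=1$. Then $R_0=\beta^{-1}-\frac12-4(1-\cos\omega)$. This is positive when $\beta<2$ and $\omega$ is small.

*Part (ii).* Choose $\omega_0,\dots,\omega_L\in(0,\pi)\cap\pi\mathbb Q$ whose cosines increase, lie in $[\frac9{10},\frac{15}{16}]$, and are at least $1/(30L)$ apart. Then $5\le|q_l|^{-2}\le8$. Let $\mathcal L_l$ be the Lagrange basis polynomials for these cosines, and put $\nu_l=\int\mathcal L_l(\cos\omega)$.

Since $\cos j\omega$ is a polynomial of degree $|j|$ in $\cos\omega$, the sum $\sum_l\nu_l\cos j\omega_l$ equals $1$ for $j=0$ and $0$ for $1\le|j|\le L$. The spacing of the nodes gives
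$$\sum_l|\nu_l|\le\sum_{l=0}^L\frac{(60L)^L}{l!\,(L-l)!}=\frac{(120L)^L}{L!}\le327^L.$$

Take $p_l=2$ if $\nu_l\ge0$ and $p_l=3$ otherwise. Put $\rho_l^2=\nu_l/(|q_l|^{-2}-p_l^2)$, so that $0\le\rho_l^2\le|\nu_l|$. Then $F_0=1$ and $F_j=0$ for $1\le|j|\le L$. For $1<\beta\le1+10^{-3L}$, the last term of $R_j$ in (18) has absolute value at most $0.327^L<\frac12$. Therefore $R_0>\frac12>R_j$ for $0<|j|<L$, which gives (19). ∎

### 5.3 Illustrative examples

**Example 1.** Consider the problem of [1, Example 1], which is to minimize $-\frac12x^2+|x|$ over $[-\frac14,\frac14]$. With the splitting $A=1$ used there, $\beta_0=\beta_1=1$ and $\beta_*=2$.

Now take $A=(1,1)^\top$ and $g(y)=|y_2|$. Then $S=\mathbb R\times\{0\}$, $\beta_0=1$ and $\beta_1=\frac12$. By Proposition 7, ADMM converges locally at a linear rate for every $\beta>1$. The method of multipliers for the same splitting minimizes locally over $(x,y)$ jointly, and gives
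$$\lambda_2^{k+1}=-\frac{\lambda_2^k}{\beta-1}.$$
For $1<\beta<2$, the solution therefore repels the method of multipliers but attracts ADMM.

**Example 2.** Consider a quadratic objective with Hessian $H$, minimized over a closed convex set $\mathcal C$ subject to $Jx=b$. Suppose that $H$ is positive definite on $\ker J$ and that a KKT pair exists. Take $A=I$, $V=\mathbb R^n$ and $S=\ker J$, and let $g$ be the indicator of $\{y\mid Jy=b\}$. Corollary 8(i) gives convergence from every initial point when
$$\beta>\max\{\beta_0,\,-2\lambda_{\min}(H)\}.$$
The second term is at most $2\|H\|$, while the first can be arbitrarily larger. For instance, take
$$H=\begin{pmatrix}\epsilon&1\\1&0\end{pmatrix},\qquad J=(0,1),\qquad0<\epsilon\le\tfrac12.$$
Then $\beta_1<1$ and $\beta_*=\beta_0=1/\epsilon$, whereas the analysis of [1] requires $\beta>2/\epsilon$ for full-dimensional $\mathcal C$.

## 6 Conclusion

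Under the strong second-order condition of [1], the worst-case penalty threshold for local convergence of ADMM is $\max\{\beta_0,2\beta_1\}$, for each fixed choice of the Hessian, the coupling matrix and the two subspaces. Polyhedral examples fail at the threshold, and convergence above it extends to nonpolyhedral convex regularizers. In general, the constant $2\beta_0$ is the best that a descent function of the current iterate, independent of the constraint set, can give. No fixed number of consecutive iterates closes the gap in all dimensions.

For polyhedral data we obtain an R-linear rate, and we do not claim the Q-linear decrease that [1] proves above $2\beta_0$. Our argument also relies on positive definiteness on a subspace. It does not determine the threshold when the Hessian is positive only on the critical cone.
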